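# How Many Instruments Does It Take to Test Identification in Mediation and Dynamic Treatment Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Kloiber and Lafférs (2024) use two suspected instruments to test identification in a model with a treatment and a mediator. We determine exactly how many sequential treatments or mediators $k$ instruments can support. The causal graph is unknown, faithfulness is maintained, and the targets are the joint effects of the earlier treatments on each later treatment and on the outcome. Each treatment affects its successor, and only instruments may be conditionally independent of a treatment or the outcome. If the graph satisfies sequential ignorability given one set of control variables, the maximum is $2^k-1$. Without this restriction it is $k(2^{k-1}-1)+(\ell+1)(2^k-1)$, where $\ell$ counts the pre-treatment covariates that do not affect the first treatment. Both values are attained by explicit graphs with binary variables and pre-treatment instruments. For $\ell=0$, two instruments are thus necessary for a treatment and a mediator, can suffice for five treatments, and never suffice for six. Beyond the maximum, every model has a faithful rival with the same observed distribution and different effects. For finite-valued models with all direct effects and unconfounded covariates, extending faithfulness to all equality constraints raises the general bound by at most $k$.

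*JEL Classification: C12, C21, C26*

## 1 Introduction

Mediation analysis and dynamic treatment evaluation study chains of decisions. A jobseeker may attend a first training program, which affects enrollment in a second one, and both may affect employment. To separate these channels, one needs the effect of the first program on the second and the joint effect of both on employment. The usual route is sequential ignorability, which excludes unobserved confounders along the chain.

Huber, Kloiber and Lafférs (2024), henceforth HKL, show that this assumption can be tested under faithfulness, given one suspected instrument for the treatment and another for the mediator. Continued in the same way, their design needs $T$ instruments for $T$ treatments. As instruments are scarce, we ask how far this number can be reduced, by their test or by any other method.

We answer the question exactly when each treatment affects its successor and only the instruments satisfy exclusion restrictions. Table 1 gives the largest $T$ for which the observed distribution can determine, under faithfulness, the joint effects of the earlier treatments on each later treatment and on the outcome. The design of HKL is optimal in the setting of the first row. Outside that setting it can be improved exponentially.

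**Table 1.** Largest number of treatments when all covariates affect the first treatment

| Setting | Maximum $T$ | $k=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| Ignorability given the covariates, unconfounded instruments | $k$ | 1 | 2 | 3 | 4 | 5 |
| Ignorability given one set of controls | $2^k-1$ | 1 | 3 | 7 | 15 | 31 |
| No restriction on how effects are identified | $(k+2)2^{k-1}-k-1$ | 1 | 5 | 16 | 43 | 106 |

The last row combines two possibilities that HKL discuss as alternatives. An instrument may share an unobserved cause with a treatment without affecting it (their Figure 2), or it may be a cause that must be controlled for (their Section 3). We let each instrument play the first role early in the sequence and the second role later. This gains a factor of about $k/2$, and we prove that nothing more can be gained. The impossibility results apply to every model satisfying our assumptions, including models in which treatments affect instruments.

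Our paper relates to three strands of the literature. First, the testing principle is due to Entner, Hoyer and Spirtes (2013) and Huber and Kueck (2022). Lemma 1 adapts their argument to several treatments.

Second, Zhang (2008) characterizes the edges of an ancestral graph that can conceal confounding, and Perković et al. (2018) characterize adjustment in a given equivalence class of graphs. Lemma 3 is a variant of Zhang's idea. We combine it with the construction behind the bounds of Manski (1990), so as to preserve the entire observed distribution.

Third, Eberhardt, Glymour and Scheines (2005) and Hyttinen, Eberhardt and Hoyer (2013) obtain logarithmic numbers of experiments for causal discovery by assigning a different subset of experiments to each variable. Our design for the second row of Table 1 borrows this coding. To our knowledge, the impossibility bounds for instruments are new, as is the design for the third row, which supports more treatments than there are subsets of instruments.

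Section 2 states the assumptions and treats common control variables. Section 3 gives the general bound and the design attaining it. Section 4 adds post-treatment covariates. Section 5 discusses testing and stronger forms of faithfulness, and Section 6 concludes. All proofs are in the Appendix.

## 2 Assumptions and bounds with common control variables

We observe treatments or mediators $D_1,\dots,D_T$ and an outcome $Y=D_{T+1}$. We call these $T+1$ variables *stages*, denote their set by $\mathcal D$, and write $D_{<t}=(D_1,\dots,D_{t-1})$. We also observe a set $\mathcal Z$ of $k\ge1$ suspected instruments and a finite set $\mathcal X$ of covariates. Each variable is one vertex of the causal graph, so a vector whose components are tested separately counts as several variables.

A *model* consists of an acyclic graph $G$ with directed and bidirected edges, and of structural equations
$$V=f_V(\mathrm{pa}(V),U_V).$$
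Here $\mathrm{pa}(V)$ denotes the parents of $V$, and $U_V$ is a subvector of a vector of mutually independent unobservables. The subvectors $U_V$ and $U_{V'}$ may overlap only if $V\leftrightarrow V'$. For d-separation, a bidirected edge is read as an unobserved common parent.

**Assumption 1 (Causal structure and faithfulness).** No stage is an ancestor of an earlier stage or of a covariate. Sets of observed variables are conditionally independent only if they are d-separated in $G$.

The researcher may maintain further timing restrictions, each stating that one observed variable is not an ancestor of another. A model is *admissible* if it satisfies these restrictions and Assumption 1. The true model is taken to be admissible. A quantity is *identified* if it agrees across all admissible models with the true observed distribution.

Let $D_t(d)$ be the potential value of $D_t$ when $D_{<t}$ is set to $d$. The *stage effects* are the distributions of $D_t(d)$ for all $d$ and $t=2,\dots,T+1$. For $T=2$, they are the distributions of HKL's $M(d)$ and $Y(d,m)$.

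Counting instruments is meaningful only if other variables cannot take their place. We therefore impose the following condition on the true model.

**Assumption 2 (No further exclusion restrictions).** $D_t$ is an ancestor of $D_{t+1}$ for all $t\le T$. No set of observed variables d-separates a stage from another stage or from a covariate.

This holds if all covariates and earlier stages are parents of each stage, as in HKL's causal graphs. A covariate that violates it can be counted as an instrument. The assumption excludes cases such as full mediation (Huber, Kloiber and Lafférs, 2026), where the treatment can itself serve as an instrument.

Our positive results use the following testable conditions. For each $t\ge2$, choose controls $S_t\subseteq\mathcal X\cup\mathcal Z$ and excluded instruments $E_t\subseteq\mathcal Z\setminus S_t$, and consider
$$D_t\perp\!\!\!\perp E_t\mid D_{<t},S_t,\tag{TI}$$
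$$D_s\not\perp\!\!\!\perp E_t\mid D_{<s},S_t\quad\text{for all }s<t.\tag{FS}$$
Condition (FS) collects the first stages. Let $\underline G$ be $G$ without the directed edges leaving stages.

**Lemma 1.** *Let Assumption 1 hold, and let no instrument be a descendant of a stage. If (TI) and (FS) hold for $t$, then $S_t$ d-separates $D_t$ from $D_{<t}$ in $\underline G$. If the observed variables are also finite-valued with a strictly positive distribution, then*
$$\Pr(D_t(d)=y)=\sum_v\Pr(D_t=y\mid D_{<t}=d,S_t=v)\Pr(S_t=v).\tag{2.1}$$

A *verifiable design* is a model with binary observed variables, a strictly positive distribution and pre-treatment instruments, which satisfies Assumptions 1 and 2 as well as (TI) and (FS) for every $t\ge2$. By Lemma 1, its stage effects are identified once the instruments are known to be pre-treatment. The researcher need not know its graph.

Our negative results use the following construction. Let $V\ne D_s$ be a descendant of $D_s$, and let $D_s^*=f_{D_s}(\mathrm{pa}(D_s),U_{D_s})$. A *rival* replaces the equation of $V$ by
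$$V=\begin{cases}f_V(\mathrm{pa}(V),U_V)&\text{if }D_s=D_s^*,\\ g&\text{otherwise.}\end{cases}\tag{2.2}$$
Here $g$ is any measurable function of $D_s$, the arguments of $f_{D_s}$ and $f_V$, and a new independent error. The rival's graph $G'$ adds to $G$:

- directed edges to $V$ from $D_s$ and from the parents of $D_s$;
- bidirected edges joining $V$ to $D_s$ and to all other bidirected neighbors of $D_s$.

We call the pair $(D_s,V)$ *unverifiable* if $G'$ and $G$ have the same d-separations.

**Lemma 2.** *Let Assumption 1 hold, and let $(D_s,V)$ be unverifiable. Then every rival is admissible and has the true observed distribution. If $d$ fixes the stages that are proper ancestors of $V$, the following hold.*

*(a) For at least one of any two values of $d_s$, the distribution of $V(d)$ is not identified.*

*(b) If $D_s$ and $V$ are binary, the identified set for the average effect of $d_s$ on $V(d)$ contains an interval of length one.*

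*(c) If $D_s$ and $V$ have state space $\mathbb R$, the effect of a given change in $d_s$ can be shifted by any constant. The rival can be taken linear if the true model is linear.*

We say that a model is *ignorable given $S$*, where $\mathcal X\subseteq S\subseteq\mathcal X\cup\mathcal Z$, if $S$ d-separates any two stages in $\underline G$. HKL's Assumptions 6 and 7, in the graphical form of their appendix, imply ignorability given $\mathcal X$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If the model is ignorable given $\mathcal X$, no instrument has a bidirected edge, and $T>k$, then some pair of stages is unverifiable.*

*(b) If the model is ignorable given some $S$ and $T>2^k-1$, then some pair of stages is unverifiable.*

*(c) Both bounds are sharp. There are verifiable designs with $S_t=\mathcal X$ for all $t$, one with $T=k$ and no bidirected edges, and one with $T=2^k-1$.*

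In the second design, each stage shares unobserved causes with a different subset of the instruments, and the instruments affect nothing. By Lemma 1, the tests establish ignorability given the covariates alone. Thus HKL's identifying assumption can be verified with $\lceil\log_2(T+1)\rceil$ suitably arranged instruments.

## 3 Bounds when the control variables change across stages

Formula (2.1) allows different controls at different stages, and effects might also be identified without any adjustment formula. We now drop ignorability. Let $\ell$ be the number of covariates that are not ancestors of $D_1$, so that $\ell=0$ in HKL's graphs. Define
$$\tau(k,\ell)=k(2^{k-1}-1)+(\ell+1)(2^k-1).$$

**Theorem 2.**

*(a) Under Assumptions 1 and 2, if $T>\tau(k,\ell)$, then some pair of stages is unverifiable. In particular, the stage effects are not all identified.*

*(b) For all $k\ge1$, $\ell\ge0$ and $1\le T\le\tau(k,\ell)$, there is a verifiable design.*

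For fixed $\ell$, the least number of instruments for $T$ treatments is therefore $\log_2T-\log_2\log_2T+O(1)$. Since $\tau(1,0)=1$, HKL cannot dispense with their second instrument when the covariates affect the treatment. Since $\tau(2,0)=5$, two instruments can support three more treatments than HKL consider. Table 2 shows how.

**Table 2.** Two instruments for five treatments. Each stage is a parent of all later stages, and each bidirected edge has its own unobservable.

| Stage | Edges with instruments | Controls $S_t$ | Excluded $E_t$ |
|---|---|---|---|
| $D_1$ | $Z_1\leftrightarrow D_1$, $Z_2\leftrightarrow D_1$ | | |
| $D_2$ | $Z_1\leftrightarrow D_2$ | none | $Z_2$ |
| $D_3$ | $Z_2\leftrightarrow D_3$ | none | $Z_1$ |
| $D_4$ | $Z_1\to D_4$ | $Z_1$ | $Z_2$ |
| $D_5$ | $Z_2\to D_5$ | $Z_2$ | $Z_1$ |
| $Y$ | none | none | $Z_1,Z_2$ |

The pair $(D_2,D_4)$ explains the gain over Theorem 1. Both stages are adjacent to $Z_1$ and neither to $Z_2$, so there appears to be no instrument for the effect of $D_2$ on $D_4$. However, conditioning on $D_1$ and $Z_1$ opens the path
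$$Z_2\leftrightarrow D_1\leftrightarrow Z_1\leftrightarrow D_2.$$
This collider association supplies the missing first stage, and confounding between $D_2$ and $D_4$ would then violate (TI).

The same mechanism explains the formula. An instrument or covariate can turn from a mere correlate of the stages into an ancestor of them, but it cannot turn back. A set of $j$ instruments, together with the $\ell$ covariates, can therefore be used $j+\ell+1$ times. Summing over the proper subsets of $\mathcal Z$ gives $\tau(k,\ell)$.

The choice of target matters. For the distribution of $Y(d_1,\dots,d_T)$ alone, one instrument that affects all treatments can suffice, by Lemma 1. The bounds arise because mediation analysis also needs the effects on intermediate stages. Conversely, Theorem 2(b) concerns stage effects only, and makes no claim about total or natural effects.

## 4 Pre- and post-treatment covariates

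HKL also allow for covariates that respond to one treatment and affect the next. Suppose that we observe an additional finite set $\mathcal W$ of such variables.

**Assumption 3 (Post-treatment covariates).** For each $W\in\mathcal W$ and each $t$, $W$ is an ancestor or a descendant of $D_t$, and no set of observed variables d-separates $W$ from $D_t$.

This holds in HKL's Figure 3.

**Theorem 3.** *Under Assumptions 1–3, if $T>\tau(k,\ell)$, then there is an unverifiable pair $(D_s,V)$ with $V\in\mathcal D\cup\mathcal W$.*

Hence, if the effects of the treatments on $\mathcal W$ are also to be identified, no number of such covariates relaxes the bound.

## 5 Testing

A verifiable design involves $T$ conditional independence restrictions of the type that HKL derive, and $T(T+1)/2$ first stages. Our results concern the population distribution, and using few instruments has a statistical cost. With binary instruments, the chain rule for mutual information gives
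$$\sum_{s=1}^T I(E_{T+1};D_s\mid D_{<s},S_{T+1})=I(E_{T+1};D_1,\dots,D_T\mid S_{T+1})\le k\log2 .$$
Some first stage therefore carries information of at most $(k\log2)/T$.

Above the bounds, neither more data nor a different test can help, because every statistic has the same distribution under the true model and its rivals. One could instead try to exclude the rivals by strengthening faithfulness. Graphs with unobservables imply equality constraints beyond conditional independence, and Bhattacharya and Nabi (2022) use these Verma constraints to test identification. For finite-valued variables, the nested Markov model of a graph captures all of its equality constraints (Evans, 2018). The next result, for $\mathcal W=\emptyset$, limits what they can add.

**Theorem 4.** *Let Assumption 1 hold with finite-valued observed variables. Suppose that all covariates and earlier stages are parents of each stage, and that no bidirected edge joins a covariate to a stage. If $T>\tau(k,0)+k$, then there is an unverifiable pair of stages for which $G'$ and $G$ have the same nested Markov model.*

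In this case, a faithfulness condition that judges a graph by its equality constraints cannot exclude the rivals without excluding the true model. We do not know whether the additional term $k$ is attained.

## 6 Conclusion

Under faithfulness, and when only instruments satisfy exclusion restrictions, we have found the largest causal chain of treatments whose stage effects $k$ instruments can identify. One instrument per treatment is optimal if the instruments are unconfounded and ignorability holds given the covariates. Instruments that share unobserved causes with the treatments raise the limit to $2^k-1$. Letting their role change along the chain raises it to $\tau(k,\ell)$, and no method can exceed this value under the same assumptions.

## A Appendix

### A.1 Notation and lemmas

Let $\mathrm{An}(B)$ consist of $B$ and its ancestors, and call $B$ *ancestral* if $\mathrm{An}(B)=B$. The *districts* of a vertex set $B$ are its connected components under the bidirected edges inside $B$. Write $\Delta_B(V)$ for the district containing $V$, and put
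$$K_B(V)=\Delta_B(V)\cup\mathrm{pa}(\Delta_B(V)).$$
Both sets increase with $B$. Besides the fact that d-separation implies conditional independence, we use two published results.

**Fact 1 (Richardson, 2003).** Let $E,E',C$ be disjoint and $B=\mathrm{An}(E\cup E'\cup C)$. Form the undirected graph on $B$ that joins two vertices whenever they lie in a common set $K_B(V)$. Then $C$ d-separates $E$ from $E'$ if and only if $C$ separates them in this undirected graph.

**Fact 2 (Meek, 1995, Theorem 7).** For a directed acyclic graph on binary variables, almost every choice of conditional probabilities gives a faithful distribution.

*Proof of Lemma 1.* Suppose that a path between $D_s$ and $D_t$, with $s<t$, is open given $S_t$ in $\underline G$. Stages have no children in $\underline G$. Hence the path has an arrowhead at $D_s$ and no stage in its interior.

By (FS), $G$ has a path from some $Z\in E_t$ to $D_s$ that is open given $D_{<s}\cup S_t$. Its vertices lie in $\mathrm{An}(\{Z,D_s\}\cup D_{<s}\cup S_t)$. By the timing assumptions, this set contains neither a later stage nor a child of $D_s$. So this path also has an arrowhead at $D_s$.

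Join the two paths at $D_s$, and put $C=D_{<t}\cup S_t$. On the resulting walk, all colliders lie in $\mathrm{An}(C)$ and no non-collider lies in $C$. Skipping the colliders gives a walk from $Z$ to $D_t$ that avoids $C$ in the undirected graph of Fact 1. By faithfulness, this contradicts (TI).

For fixed $d_1,\dots,d_T$, the variables $\mathcal X,\mathcal Z,D_1,D_2(d_1),\dots$ satisfy structural equations with graph $\underline G$. Thus $D_t(d_{<t})$ is independent of $(D_s(d_{<s}))_{s<t}$ given $S_t$. The event $D_{<t}=d_{<t}$ equals the event that $D_s(d_{<s})=d_s$ for all $s<t$. On this event $D_t=D_t(d_{<t})$, which proves (2.1). ∎

*Proof of Lemma 2.* Without intervention, $D_s=D_s^*$, so (2.2) changes no observed variable. The graphs $G$ and $G'$ have the same ancestor relations by construction and the same d-separations by hypothesis. Hence every rival is admissible.

Under the intervention, $D_s^*$ depends on neither $d_s$ nor $g$, and $V(d)=g$ whenever $D_s^*\ne d_s$.

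(a) By faithfulness, $D_s$ and $V$ are dependent, so each takes at least two values. Of any two values of $d_s$, one satisfies $\Pr(D_s^*\ne d_s)\ge1/2$. Two different constants $g$ then give distributions of $V(d)$ at total variation distance at least $1/2$.

(b) Let $p=\Pr(D_s^*=1)$ under the intervention, and let $g$ be an independent Bernoulli draw with mean $a_{d_s}$. The average effect is a constant plus $(1-p)a_1-pa_0$. As $a_0,a_1$ range over $[0,1]$, this covers an interval of length one.

(c) Take $g=f_V+c(D_s-D_s^*)$ for $c\in\mathbb R$. This expression then describes both cases of (2.2), and it adds $c(d_s-d_s')$ to the effect of changing $d_s'$ to $d_s$. ∎

We say that $V$ *covers* $D_s$ if $V$ is a proper descendant of $D_s$ and $K_B(D_s)\subseteq K_B(V)$ for every ancestral set $B$ containing $V$.

**Lemma 3.** *If $V$ covers $D_s$, then $(D_s,V)$ is unverifiable.*

*Proof.* The graphs $G$ and $G'$ have the same ancestral sets $B$. If $V\notin B$, they agree on $B$. If $V\in B$, the new edges merge $\Delta_B(D_s)$ with $\Delta_B(V)$. The merged district and its parents form the set $K_B(D_s)\cup K_B(V)=K_B(V)$. All other districts and their parents are unchanged. Hence the undirected graphs of Fact 1 coincide. ∎

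**Lemma 4.** *Let Assumptions 1–3 hold, where $\mathcal W$ may be empty, and let $B$ be ancestral with $D_t\in B$. Then $K_B(D_t)$ contains $\mathcal X\cap B$ and $(\mathcal D\cup\mathcal W)\cap\mathrm{An}(D_t)$.*

*Proof.* Let $V\ne D_t$ belong to one of these sets, and put $B'=\mathrm{An}(\{V,D_t\})\subseteq B$. The set $B'\setminus\{V,D_t\}$ does not d-separate $V$ from $D_t$. By Fact 1, both vertices lie in $\Delta\cup\mathrm{pa}(\Delta)$ for some district $\Delta$ of $B'$. Since $V$ is not a descendant of $D_t$, the latter has no child in $B'$. Therefore $D_t\in\Delta$, and $V\in K_{B'}(D_t)\subseteq K_B(D_t)$. ∎

### A.2 Proofs of the bounds

*Proof of Theorem 1(b).* Put $B_0=\mathrm{An}(\mathcal D\cup S)$ and $\Delta_t=\Delta_{B_0}(D_t)$. These sets are the same in $G$ and $\underline G$, because a directed path can be stopped at its first stage. In $\underline G$, the set $S$ d-separates each stage from all the others. By Fact 1, the districts $\Delta_t$ are distinct, so each contains exactly one stage.

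Let $F_t$ consist of those $V\in\mathcal X\cup\mathcal Z$ that either lie in $K_{B_0}(D_t)$, or lie outside $B_0$ and have a bidirected edge to $\Delta_t$. By Lemma 4, $\mathcal X\subseteq F_t$. If $T+1>2^k$, then $F_s=F_t$ for some $s<t$. We show that this equality makes $D_t$ cover $D_s$.

Every vertex of $\Delta_s\setminus\{D_s\}$ lies in $F_t\cap B_0$ but not in $\Delta_t$, so it has a child in $\Delta_t$. The same holds with $s$ and $t$ exchanged. By acyclicity, following children inside $\Delta_s\cup\Delta_t$ leads to $D_s$ or $D_t$. Hence $\Delta_s\cup\Delta_t\subseteq\mathrm{An}(D_t)$.

Now let $B\ni D_t$ be ancestral. Then $\Delta_s\subseteq\Delta_B(D_s)$ and $\Delta_t\subseteq\Delta_B(D_t)$. There are two cases.

(i) $\Delta_B(D_s)\ne\Delta_s$. Some $V\in B\setminus\Delta_s$ has a bidirected edge to $\Delta_s$. Necessarily $V\notin B_0$, so $V\in F_s=F_t$, and $V$ also has a bidirected edge to $\Delta_t$. Thus $K_B(D_s)=K_B(D_t)$.

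(ii) $\Delta_B(D_s)=\Delta_s$. Then $K_B(D_s)=K_{B_0}(D_s)\subseteq\mathrm{An}(D_t)$. The stages in this set lie in $K_B(D_t)$ by Lemma 4. Its other members lie in $F_t\cap B_0\subseteq K_{B_0}(D_t)\subseteq K_B(D_t)$.

Lemma 3 completes the proof. ∎

*Proof of Theorem 1(a).* Use the same sets with $S=\mathcal X$. An instrument $Z\in F_s\cap F_t$, with $s\ne t$, would be a parent of both $\Delta_s$ and $\Delta_t$. The undirected graph of Fact 1 for $\underline G$ would then contain the path $D_s-Z-D_t$, which avoids $S$ and contradicts ignorability. So the sets $F_t\cap\mathcal Z$ are pairwise disjoint. If $T+1\ge k+2$, two of them are empty. Then $F_s=F_t$ for some $s<t$, and the preceding proof applies. ∎

*Proof of Theorems 2(a) and 3.* Theorem 2(a) is the case $\mathcal W=\emptyset$. Suppose that no $V\in\mathcal D\cup\mathcal W$ covers a stage. By Lemma 3, it suffices to deduce $T\le\tau(k,\ell)$. First note that
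$$D_s\notin\Delta_{\mathrm{An}(V)}(V)\quad\text{whenever }V\in\mathcal D\cup\mathcal W\text{ is a proper descendant of }D_s.\tag{A.1}$$
Otherwise $D_s$ and $V$ would share a district in every ancestral set containing $V$, and $V$ would cover $D_s$.

Define
$$A_t=\{V\in\mathcal X\cup\mathcal Z: V\in K_{\mathrm{An}(\{V,D_t\})}(D_t)\},\qquad R_t=(\mathcal X\cup\mathcal Z)\cap\mathrm{An}(D_t).$$
By Lemma 4, $\mathcal X\subseteq A_t$. For every ancestral $B\ni D_t$,
$$A_t\cap B\subseteq K_B(D_t),\qquad (A_t\setminus R_t)\cap B\subseteq\Delta_B(D_t).\tag{A.2}$$
The first inclusion follows from monotonicity. For the second, a vertex $V\in A_t\setminus R_t$ has no child in $\mathrm{An}(\{V,D_t\})$, so it must belong to the district itself.

*Claim.* For $s<t$, neither of the following can hold:

(i) $A_s=A_t$ and $A_s\cap R_s=A_t\cap R_t$;

(ii) $A_t=\mathcal X\cup\mathcal Z$.

We show that either condition would make $D_t$ cover $D_s$. Put $u=s$ in case (i) and $u=t$ in case (ii). Let $B\ni D_t$ be ancestral. If $\Delta_B(D_s)=\Delta_B(D_t)$, the required inclusion is immediate, so assume that these districts are disjoint.

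We first show that $\Delta_B(D_s)\subseteq\mathrm{An}(D_u)$. If not, follow a bidirected path in $B$ from $D_s$ up to its first vertex $V$ outside $\mathrm{An}(D_u)$.

- If $V\in\mathcal D\cup\mathcal W$, then $V$ is a proper descendant of $D_u$ by Assumptions 2 and 3. The path lies in $\mathrm{An}(V)$, contradicting (A.1).
- If $V\in\mathcal X\cup\mathcal Z$, then $V\in A_t\setminus R_t$. In case (ii) this is immediate. In case (i), the path lies in $\mathrm{An}(\{V,D_s\})$, so $V\in A_s\setminus R_s=A_t\setminus R_t$. By (A.2), $V\in\Delta_B(D_t)$, contradicting disjointness.

It follows that $K_B(D_s)=K_{\mathrm{An}(D_u)}(D_s)\subseteq\mathrm{An}(D_t)$. The members of this set in $\mathcal D\cup\mathcal W$ lie in $K_B(D_t)$ by Lemma 4. Its other members lie in $A_t$: in case (i) because they lie in $A_s$, and in case (ii) trivially. By (A.2) they also lie in $K_B(D_t)$. This proves the claim.

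It remains to count. Since (ii) fails, $J=A_t\cap\mathcal Z$ is a proper subset of $\mathcal Z$ for each $t=2,\dots,T+1$. Fix $J$ and consider the indices $t$ with $A_t=\mathcal X\cup J$. Since $R_1\subseteq R_2\subseteq\cdots$ and (i) fails, their sets $A_t\cap R_t$ form a strictly increasing chain. The chain lies between $\mathcal X\cap R_1$ and $\mathcal X\cup J$, so it has at most $|J|+\ell+1$ members. Therefore
$$T\le\sum_{J\subsetneq\mathcal Z}(|J|+\ell+1)=k2^{k-1}-k+(\ell+1)(2^k-1)=\tau(k,\ell).\qquad∎$$

### A.3 Construction of the designs

In each design, every stage is a parent of all later stages, and the only other edges are those listed below. Give each bidirected edge its own binary unobserved parent, and use Fact 2 to choose a strictly positive faithful distribution. Independent uniform errors turn the conditional probabilities into structural equations. Assumption 1 then holds. So does Assumption 2, because each stage will be adjacent to all other stages and all covariates. It remains to check (TI) and (FS).

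*Proof of Theorem 1(c).* Take $\mathcal X=\emptyset$ and $S_t=\emptyset$.

For $T=k$, add $Z_t\to D_t$ for $t\le k$, and let $E_t=\{Z_1,\dots,Z_{t-1}\}$.

For $T=2^k-1$, list the subsets $J_1,\dots,J_{2^k}$ of $\mathcal Z$ by nonincreasing size. Add $Z\leftrightarrow D_t$ for $Z\in J_t$, and let $E_t=\mathcal Z\setminus J_t$. Note that $J_s\not\subseteq J_t$ for $s<t$.

In both designs, $D_t$ is a function of $D_{<t}$ and of variables that are jointly independent of $(D_{<t},E_t)$. This gives (TI). Each $D_s$ with $s<t$ is adjacent to a member of $E_t$, so faithfulness gives (FS). ∎

*Proof of Theorem 2(b).* Take $\ell$ covariates, and enumerate $\mathcal X\cup\mathcal Z$ as $V_1,\dots,V_q$, where $q=k+\ell$. The stages carry labels $(A,r)$. The first stage has label $(\mathcal X\cup\mathcal Z,1)$. The other labels are all pairs such that
$$\mathcal X\subseteq A\subsetneq\mathcal X\cup\mathcal Z,\qquad\text{and either }V_r\in A\text{ or }r=q+1.$$
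There are $\sum_{J\subsetneq\mathcal Z}(|J|+\ell+1)=\tau(k,\ell)$ of them. Order them by increasing $r$ and, for equal $r$, by nonincreasing $|A|$.

For the stage $D_t$ with label $(A,r)$ and each $V_i\in A$, add
$$V_i\to D_t\ \text{ if }i<r,\qquad V_i\leftrightarrow D_t\ \text{ if }i\ge r.$$
No covariate is an ancestor of $D_1$, so the design has the required value of $\ell$. For $t\ge2$, put
$$S_t=\{V_i\in A:i<r\},\qquad E_t=\mathcal Z\setminus A\ne\emptyset.$$

*Condition (TI).* The parents of $D_t$ are $D_{<t}\cup S_t$. Apart from its own equation, its unobservables enter only the equations of those $V_i\in A$ with $i\ge r$. Such a $V_i$ is not in $S_t\cup E_t$. Its children are stages whose second label exceeds $i$, and these come after $D_t$. Hence $U_{D_t}$ is independent of $(D_{<t},S_t,E_t)$, which gives (TI).

*Condition (FS).* Let $D_s$, with $s<t$, have label $(A',r')$. If $A'\not\subseteq A$, then $D_s$ is adjacent to a member of $E_t$, and faithfulness gives (FS).

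Suppose that $A'\subseteq A$. Then $s\ne1$. Moreover $r'<r$, since $r'=r$ would imply $|A'|\ge|A|$ and hence equal labels. It follows that $r'\le q$ and $V_{r'}\in A'\subseteq A$. Thus $V_{r'}\in S_t$ and $V_{r'}\leftrightarrow D_s$. For any $Z\in E_t$, the path
$$Z\leftrightarrow D_1\leftrightarrow V_{r'}\leftrightarrow D_s$$
is open given $D_{<s}\cup S_t$, and faithfulness again gives (FS).

For $T<\tau(k,\ell)$, keep the first $T+1$ stages. ∎

In all three designs, one may add further covariates that are parents of every stage and have no other edges. After including them in every $S_t$, the proofs are unchanged.

### A.4 Proof of Theorem 4

We use the recursive definition of Evans (2018; Definition 3.1 in the arXiv version). For a vertex set $H$, let $\mathcal N_G(H)$ consist of the probability kernels for $H$ given $\mathrm{pa}(H)\setminus H$ with two properties:

1. If $H$ has several districts, the kernel is a product of members of $\mathcal N_G(\Delta)$, one for each district $\Delta$.
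2. If $V\in H$ has no child in $H$, summing out $V$ gives a member of $\mathcal N_G(H\setminus\{V\})$.

Here $\mathcal N_G(\emptyset)=\{1\}$. Taking $H$ to be all observed variables gives the nested Markov model.

Call a vertex set $Q$ *tight* if it contains at least two stages, is connected by bidirected edges inside $Q$, and each of its vertices other than its latest stage has a child in $Q$. Steps 1 and 2 below are close to known graph equivalences (Shpitser, Evans and Richardson, 2018; Evans, 2016), and we prove them directly. Step 3 shows that one of them must apply.

*Step 1: there is a tight set $Q$.* Let $D_t$ be its latest stage and $D_s$ another of its stages. Following children shows that $Q\subseteq\mathrm{An}(D_t)$. So $D_s$ and $D_t$ share a district in every ancestral set containing $D_t$, and $D_t$ covers $D_s$.

We show by induction on $|H|$ that $\mathcal N_G(H)=\mathcal N_{G'}(H)$ whenever $D_t\notin H$ or $Q\subseteq H$. If $D_t\notin H$, the new edges play no role in the definition. If $Q\subseteq H$, then $D_s$ and $D_t$ already share a district of $H$, and each new parent of $D_t$ is already a parent of $D_s$. So the districts, their parents and the childless vertices of $H$ agree in $G$ and $G'$. Each district either contains $Q$ or omits $D_t$. The same holds for $H\setminus\{V\}$ when $V$ is childless in $H$, since $D_t$ is the only vertex of $Q$ that can be childless. The induction hypothesis thus applies to both properties.

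Assume from now on that no set is tight. In particular, no bidirected edge joins two stages. Put
$$P_t=\{Z\in\mathcal Z:Z\to D_t\},\qquad N_t=\{Z\in\mathcal Z:Z\leftrightarrow D_t\}.$$

*Step 2: $(P_s,N_s)=(P_t,N_t)$ for some $s<t$.* Then $\{D_s\}\cup\mathrm{pa}(D_s)\subseteq\mathrm{pa}(D_t)$, and $G'$ adds only the edge $D_s\leftrightarrow D_t$. If an ancestral set $B\ni D_t$ meets $N_s$, the two stages share a district of $B$. Otherwise $K_B(D_s)=\{D_s\}\cup\mathrm{pa}(D_s)$. Hence $D_t$ covers $D_s$.

For $H=\{D_s,D_t\}$, the set $\mathcal N_{G'}(H)$ consists of the kernels whose $D_s$-margin is a kernel given $\mathrm{pa}(D_s)$ only. By the inclusion of parents, these are exactly the products of a kernel for $D_s$ given $\mathrm{pa}(D_s)$ and a kernel for $D_t$ given $\mathrm{pa}(D_t)$. So $\mathcal N_{G'}(H)=\mathcal N_G(H)$.

For any other $H$, the districts in $G$ and $G'$ agree, except that $\{D_s\}$ and $\{D_t\}$ may merge into one. By the two-element case, this merger does not change property 1. The directed edges are the same, so induction on $|H|$ gives $\mathcal N_{G'}(H)=\mathcal N_G(H)$ for all $H$.

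*Step 3: all pairs $(P_t,N_t)$ are distinct.* We claim the following. Let $L,J\subseteq\mathcal Z$ be disjoint, and let $\mathcal S$ be a set of stages such that
$$P_t\cap L=\emptyset\quad\text{and}\quad\emptyset\ne N_t\setminus L\subseteq J\qquad\text{for all }D_t\in\mathcal S.$$
Then $|\mathcal S|\le|J|\,2^{k-1}$.

We use induction on $|J|$. If $J=\emptyset$, then $\mathcal S=\emptyset$. Otherwise we may assume $|\mathcal S|\ge2$. Consider the bipartite graph on $\mathcal S\cup J$ formed by the bidirected edges between $\mathcal S$ and $J$.

If this graph is disconnected, every component meets $J$ and therefore contains fewer than $|J|$ instruments. We apply the induction hypothesis to each component and add the bounds.

If it is connected, some $Z\in J$ has no child in $\mathcal S$, since $\mathcal S\cup J$ is not tight. A stage in $\mathcal S$ with $N_t\setminus L=\{Z\}$ is determined by $N_t\cap L\subseteq L$ and $P_t\subseteq\mathcal Z\setminus(L\cup\{Z\})$. There are thus at most $2^{k-1}$ such stages. The remaining stages satisfy the hypothesis with $L\cup\{Z\}$ and $J\setminus\{Z\}$. This proves the claim.

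Taking $L=\emptyset$ and $J=\mathcal Z$ shows that at most $k2^{k-1}$ stages have $N_t\ne\emptyset$. At most $2^k$ stages have $N_t=\emptyset$. Therefore
$$T\le k2^{k-1}+2^k-1=\tau(k,0)+k.$$
For larger $T$, Step 1 or Step 2 applies, and Lemma 3 shows that the resulting pair is unverifiable. ∎
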